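# On the exponents of tractability for integration and approximation by networks in absolute norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\|\cdot\|$ be an absolute norm on $\mathbb R^q$, $\mu$ be a probability measure on its unit ball, and $\phi$ be an entire function other than a polynomial. We ask how well $\int\phi(x\cdot y)\,d\mu(x)$ can be replaced by an average of $n$ terms $\phi(x_j\cdot y)$, uniformly for $y$ in the dual ball. For the $q$-dimensional sections of an arbitrary absolute norm on sequences, and $n$ at most polynomial in $q$, we prove that the worst case error is

$$\min(n,q)^{1/p-\theta}\,n^{\theta-1}\,(qn)^{o(1)},\qquad \theta=\max\left(\frac1p-\frac12,\ \frac12-\frac1r\right),$$

where $p\le 2\le r$ are the convexity and concavity indices of the norm. This determines, up to its boundary, the set of pairs $(\alpha,\beta)$ for which a bound $cq^\alpha n^{-\beta}$ holds. The supremum of the possible $\beta$ is $1-\theta$, also for networks with freely chosen, polynomially bounded parameters. For real analytic activation functions other than polynomials, the Monte Carlo exponent $1/2$ can be exceeded if and only if $p>1$ and $r<\infty$. For radial basis function networks in the norm of $\ell^s$, $2\le s<\infty$, the corresponding exponent is $1/2+1/s$.

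*MSC:* 65D30; 41A25; 41A55; 46B42

*Keywords:* Tractability; Absolute norms; Neural networks; Radial basis function networks; Discrepancy

## 1. Introduction

Let $Q\subseteq\mathbb R^q$ be a Borel set, $\mu$ be a probability measure on $Q$, and $\Phi$ be a bounded kernel on $Q\times W$. The quantity

$$\inf_{x_1,\dots,x_n\in Q}\ \sup_{y\in W}\left|\int_Q\Phi(x,y)\,d\mu(x)-\frac1n\sum_{j=1}^n\Phi(x_j,y)\right| \tag{1.1}$$

has two meanings, as Mhaskar pointed out in [13, Theorem 1.1]. It is the optimal quasi-Monte Carlo error for the convex hull of the integrands $\pm\Phi(\cdot,y)$. It is also the error in approximating $\int\Phi(x,\cdot)\,d\mu(x)$ uniformly by a network with $n$ neurons and equal output weights. Tractability means that (1.1) is bounded by

$$cq^\alpha n^{-\beta}, \tag{1.2}$$

with $c,\alpha,\beta>0$ independent of $q$ and $n$. In [13], such bounds are proved, with any $\beta<1/2$, for neural networks and for radial basis function networks in an arbitrary absolute norm. The nodes there are independent random samples, and the norm affects only the constants and the power of $q$.

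The main purpose of this paper is to find the best exponents in (1.2), for every absolute norm, when the activation function is entire. The following special case of Corollary 3.1 shows the nature of the answer.

**Theorem 1.1.** *Let $1\le s\le\infty$, $\alpha>0$, and $\phi$ be a real entire function that is not a polynomial. Let $\Phi(x,y)=\phi(x\cdot y)$, let $W$ be the unit ball of the dual of $(\mathbb R^q,\|\cdot\|_s)$, and put*

$$\beta^*:=\min\left\{1-\left|\frac1s-\frac12\right|,\ \ \alpha+\min\left(\frac12,\,1-\frac1s\right)\right\}.$$

*If $\beta<\beta^*$, then* (1.1) *satisfies a bound* (1.2) *for all subsets $Q$ of the unit ball of $\|\cdot\|_s$ and all $\mu$. If $\beta>\beta^*$, there is no such bound.*

The exponent $1-|1/s-1/2|$ cannot be seen in any fixed dimension, or with any polynomial $\phi$. In both situations the rate is essentially $1/n$.

We recall the closest earlier work. Random sampling gives the exponent $1/2$ [3,13,17]. Mhaskar and Mao [14] use smoothness to improve it while keeping the constants polynomial in $q$, but the gain in the exponent tends to $0$ as $q\to\infty$. A gain independent of $q$ is known when a Hilbert space is available. Using Banaszczyk's theorem [1], Phillips and Tai [15] obtained the order $\sqrt{q\log n}/n$ for positive definite kernels (see also [4]). Karnin and Liberty [8] obtained $\sqrt q/n$ for power series in $x\cdot y$ on Euclidean balls. Related width estimates on the Euclidean sphere are in [21]. Transferring [8] to $\ell^s$ by comparison of norms costs a factor $q^{k|1/s-1/2|}$ in the term of degree $k$, and tractability is lost.

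For linear $\phi$, (1.1) is the approximate Carathéodory problem. It is treated by discrepancy methods in [19], and its dimension free exponent is governed by the type of the space [6,17]. For nonpolynomial $\phi$ and $s\ne2$, we know of no earlier bound (1.2) with $\beta>1/2$.

Our upper bounds come from writing each term $x_iy_i$ of the inner product as a geometric mean of three simpler terms. This structure passes to all powers of the kernel without loss, and a single choice of signs controls the three resulting sums at once. The lower bounds come from tensor products of Hadamard matrices, placed inside the given norm by Krivine's theorem.

A second purpose is to treat radial basis function networks. The kernel $\exp(-\|x-y\|_s^s)$ is not positive definite for $s>2$. We show that its exponent on the unit ball is nevertheless larger than $1/2$, and equals $1/2+1/s$. In contrast, there are absolute norms arbitrarily close to the Euclidean norm for which $1/2$ cannot be exceeded.

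Section 2 contains the definitions. The results on integration are stated in Section 3, and those on networks in Section 4. All proofs are in Section 5.

## 2. Preparatory concepts

Products, powers, logarithms and inequalities of vectors are understood componentwise. For $1\le s\le\infty$, we define $s'$ by $1/s+1/s'=1$. The letters $c,c_1,\dots$ denote positive constants, whose values may change. They never depend on $n$, $q$, or the measure.

### 2.1. Norms

A norm is *absolute* if $\|x\|=\|\,|x|\,\|$. For such a norm, $|x|\le|z|$ implies $\|x\|\le\|z\|$. We write $B$ for the unit ball, $\|\cdot\|_*$ for the dual norm, and $B^*$ for the dual ball. An absolute norm is *$p$-convex*, respectively *$r$-concave*, with constant $M$ if

$$\Big\|\Big(\sum_j|x_j|^p\Big)^{1/p}\Big\|\le M\Big(\sum_j\|x_j\|^p\Big)^{1/p},\quad\text{respectively}\quad \Big(\sum_j\|x_j\|^r\Big)^{1/r}\le M\Big\|\Big(\sum_j|x_j|^r\Big)^{1/r}\Big\|,$$

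for all finite families of vectors $x_j$. Every absolute norm is $1$-convex and $\infty$-concave with constant $1$.

Throughout, $X$ denotes an absolute norm on the space of finitely supported real sequences. A *$q$-dimensional section* of $X$ is a norm on $\mathbb R^q$ of the form $x\mapsto\|\sum_i x_iu_i\|_X$, where $u_1,\dots,u_q$ are nonzero sequences with disjoint supports. Sections inherit the convexity and concavity constants of $X$. The sections of $\ell^s$ are, up to scaling of the coordinates, the usual norms $\|\cdot\|_s$.

Let $s_-$ be the supremum of all $p$ for which $X$ is $p$-convex, and $s_+$ be the infimum of all $r$ for which it is $r$-concave. Deleting finitely many coordinates does not change these numbers. The *indices* of $X$ are

$$p_X:=\min(s_-,2),\qquad r_X:=\max(s_+,2).$$

We need the following known facts. Parts (a) and (b) are in [10, Propositions 1.d.4, 1.d.5, 1.d.8]. Part (c) is Krivine's theorem [9]; see [20] together with [10, Theorem 1.f.7].

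**Proposition 2.1.** (a) *If an absolute norm on $\mathbb R^q$ is $r$-concave with constant $1$, then it is $r_1$-concave with constant $1$ for all $r_1\ge r$, and its dual is $r'$-convex with constant $1$.*

(b) *If $X$ is $p$-convex and $r$-concave, $p\le r$, then some equivalent absolute norm has both properties with constant $1$.*

(c) *We have $s_-\le s_+$. For $s\in\{s_-,s_+\}$ and every $m$, there is an $m$-dimensional section of $X$ with $\frac12\|x\|_s\le\|x\|\le\|x\|_s$.*

For $1\le p\le2\le r\le\infty$, we put

$$\theta(p,r):=\max\left(\frac1p-\frac12,\frac12-\frac1r\right),\qquad \Delta_n(q;p,r):=\min(n,q)^{1/p-\theta(p,r)}\,n^{\theta(p,r)-1}. \tag{2.1}$$

Note that $0\le1/p-\theta(p,r)\le1/2$ and $\Delta_n\ge1/n$. We write $\theta_X:=\theta(p_X,r_X)$.

### 2.2. Errors

Let $\Phi$ be a continuous kernel on $B\times W$. We write $f_\mu(y):=\int\Phi(x,y)\,d\mu(x)$, and $\|\cdot\|_W$ for the supremum norm on $W$. The supremum of (1.1) over all Borel sets $Q\subseteq B$ and all probability measures on $Q$ is denoted by $\mathscr E_n(\Phi)$.

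The *ridge kernel* of a norm is $\phi(x\cdot y)$ on $B\times B^*$. We define $\mathscr E_{n,q}(\phi,X)$ to be the supremum of $\mathscr E_n(\Phi)$ over the ridge kernels of all $q$-dimensional sections of $X$.

Our lower bounds have a stronger form, which does not refer to any particular method of approximation.

**Definition 2.1.** A kernel $\Phi$ is *$(n,\eta)$-incompressible* if there is a set $Q\subseteq B$ of at most $2n$ points with the following property. For every family $\mathscr G$ of at most $8^n$ functions on $W$, some probability measure $\mu$ on $Q$ satisfies $\|f_\mu-g\|_W\ge\eta$ for all $g\in\mathscr G$.

There are at most $\binom{3n-1}{n}\le8^n$ equal weight rules with $n$ nodes in such a set $Q$. Hence incompressibility implies $\mathscr E_n(\Phi)\ge\eta$.

### 2.3. Kernels

For a real kernel $G$, we write $\gamma_2(G)\le C$ if $G(x,y)=C\langle g(x),h(y)\rangle$, where $g$ and $h$ take values in the unit ball of a real Hilbert space. Such bounds add under sums of kernels and multiply under products, by taking direct sums and tensor products. A kernel $g(x)h(y)$ bounded by $C$ has $\gamma_2\le C$. If a real function has the form $H(u)=\int e^{iu\cdot t}\widehat H(t)\,dt$, then for arbitrary maps $u$ and $v$,

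$$\gamma_2\big(H(u(x)+v(y))\big)\le\int|\widehat H(t)|\,dt. \tag{2.2}$$

**Definition 2.2.** Let $1\le p\le2$ and $p'\le r\le\infty$. A kernel $A$ is *$(p,r,d)$-factorable* if

$$A(x,y)=\sum_{i=1}^dG_i(x,y)\,\big(a_i(x)b_i(y)\big)^{1/p-1/r}\,\pi_i(x)^{1/r}\rho_i(y)^{1/p'}, \tag{2.3}$$

where $\gamma_2(G_i)\le1$, the functions $a_i,b_i,\pi_i,\rho_i$ are strictly positive, and for all $x,y$,

$$\sum_ia_i(x)b_i(y)\le1,\qquad\sum_i\pi_i(x)\le1,\qquad\sum_i\rho_i(y)\le1. \tag{2.4}$$

Hölder's inequality gives $|A|\le1$. Multiplying out (2.3) shows that $A^k$ is $(p,r,d^k)$-factorable for every $k\ge1$.

## 3. Tractability of integration

Our main theorem gives the order of the error in $n$ and $q$ simultaneously.

**Theorem 3.1.** *Let $X$ be any absolute norm on sequences, $\phi$ be a real entire function that is not a polynomial, and $\varepsilon>0$.*

(a) *For all $n,q\ge1$,*

$$\mathscr E_{n,q}(\phi,X)\le c\,n^{\varepsilon}\sqrt{\log(2q)}\ \Delta_n(q;p_X,r_X).$$

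(b) *For every $\lambda\ge1$, there are $c_1>0$ and $q_0$ such that for $q\ge q_0$ and $n\le q^\lambda$,*

$$\mathscr E_{n,q}(\phi,X)\ge c_1n^{-\varepsilon}\Delta_n(q;p_X,r_X).$$

**Corollary 3.1.** *With $X$ and $\phi$ as above, and $\alpha>0$, let*

$$\beta^*:=\min\{1-\theta_X,\ \alpha+1-1/p_X\}.$$

*The estimate $\mathscr E_{n,q}(\phi,X)\le cq^\alpha n^{-\beta}$, $n,q\ge1$, holds with some $c$ if $\beta<\beta^*$, and with no $c$ if $\beta>\beta^*$.*

We do not decide the boundary case $\beta=\beta^*$.

**Example 1.** For $X=\ell^s$, we have $p_X=\min(s,2)$ and $r_X=\max(s,2)$, which gives Theorem 1.1. For $n\ge q$,

$$\Delta_n=q^{\min(1/2,1/s)}\,n^{-1+|1/s-1/2|}.$$

Thus the order is $\sqrt{q/n}$ for $s=1$, $\sqrt q/n$ for $s=2$, $q^{1/4}n^{-3/4}$ for $s=4$, and $n^{-1/2}$ for $s=\infty$.

**Example 2.** The two indices can act together. For the mixed norm of $\ell^{3/2}(\ell^6)$, we have $p_X=3/2$ and $r_X=6$, so that the order for $n>q$ is $q^{1/3}n^{-2/3}$. This exceeds both the order $q^{1/2}n^{-5/6}$ for $\ell^{3/2}$ and the order $q^{1/6}n^{-2/3}$ for $\ell^6$.

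Each half of Theorem 3.1 follows from a stronger statement. For the upper bound, one set of nodes serves for the moments of all degrees, and hence for all entire $\phi$.

**Theorem 3.2.** *Let $1\le p\le2\le r\le\infty$, and let $\|\cdot\|$ be an absolute norm on $\mathbb R^q$ that is $p$-convex and $r$-concave with constant $1$. Let $\mu$ be a probability measure on a Borel set $Q\subseteq B$. For every $n$, there are $x_1,\dots,x_n\in Q$ such that for all $k\ge1$ and $y\in B^*$,*

$$\left|\int(x\cdot y)^k\,d\mu(x)-\frac1n\sum_{j=1}^n(x_j\cdot y)^k\right|\le ck\sqrt{\log(2qn)}\ \Delta_n(q;p,r). \tag{3.1}$$

*The constant $c$ depends only on $p$ and $r$.*

**Theorem 3.3.** *Let $\phi\in C^\infty[-1,1]$ satisfy $\phi^{(k)}(0)\ne0$ for infinitely many $k$. Given $X$, $\varepsilon>0$ and $\lambda\ge1$, there are $c>0$ and $q_0$ such that, for $q\ge q_0$ and $n\le q^\lambda$, the ridge kernel of some $q$-dimensional section of $X$ is $(n,\eta)$-incompressible with $\eta=cn^{-\varepsilon}\Delta_n(q;p_X,r_X)$.*

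## 4. Applications

### 4.1. Neural networks

We now regard $y\in B^*$ as the input and $x_j\in B$ as the synaptic weights. Any other fixed bound on the weights can be absorbed in $\phi$. By Corollary 3.1, every $f_\mu$ is approximated tractably, with any exponent below $1-\theta_X$, by networks whose output weights all equal $1/n$. This applies, for example, to the cosine, the Gaussian, and the error function. The next theorem shows that free output weights, thresholds, larger synaptic weights, and a different activation function do not improve this exponent.

**Theorem 4.1.** *Let $\phi$ be as in Theorem* 3.3, *$\phi_1:\mathbb R\to\mathbb R$ be Lipschitz continuous, and $C>0$. Suppose that for all $n,q$, all $q$-dimensional sections of $X$, and all probability measures $\mu$ on $B$, there are parameters with $|a_j|,|b_j|,\|x_j\|\le(2qn)^C$ and*

$$\sup_{y\in B^*}\left|\int\phi(x\cdot y)\,d\mu(x)-\sum_{j=1}^na_j\phi_1(x_j\cdot y+b_j)\right|\le cq^\alpha n^{-\beta}.$$

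*Then $\beta\le1-\theta_X$.*

The logistic function and the hyperbolic tangent are not entire. For such functions we do not find the exact exponent, but we characterize the norms for which it exceeds $1/2$.

**Theorem 4.2.** *Let $\phi$ be real analytic on $\mathbb R$, and not a polynomial. An estimate $\mathscr E_{n,q}(\phi,X)\le cq^\alpha n^{-\beta}$, $n,q\ge1$, holds for some $\alpha$ and some $\beta>1/2$ if and only if $p_X>1$ and $r_X<\infty$.*

This condition says exactly that $X$ is equivalent to a uniformly convex norm (cf. [10, Section 1.f]).

### 4.2. Radial basis function networks

Here the centers $x$ and the inputs $y$ lie in the same ball $B$.

**Theorem 4.3.** *Let $2\le s<\infty$, $\psi$ be a real entire function that is not a polynomial, $B$ be the unit ball of $(\mathbb R^q,\|\cdot\|_s)$, and $\Phi(x,y)=\psi(\|x-y\|_s^s)$ on $B\times B$. For all $n,q\ge1$,*

$$\mathscr E_n(\Phi)\le c\sqrt{\log(2qn)}\ \min(n,q)^{1/2}\,n^{-1/2-1/s}. \tag{4.1}$$

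*For every $\lambda\ge1$, there are $c_1>0$ and $q_0$ such that, for $q\ge q_0$ and $n\le q^\lambda$, the kernel $\Phi$ is $(n,\eta)$-incompressible with $\eta=c_1\min(n,q)^{1/2}n^{-1/2-1/s}$.*

The exponents for neural networks do not change under an equivalent renorming. For radial basis function networks they do.

**Proposition 4.1.** *Let $0<\varepsilon\le1/7$, and let $\phi$ be continuous on $[0,2]$ and not constant on $[0,1]$. If $q=4m$ and $n\le e^{m/8}/4$, there is an absolute norm on $\mathbb R^q$ with $\|x\|_2\le\|x\|\le(1+\varepsilon)\|x\|_2$ for which the kernel $\phi(\|x-y\|)$ on $B\times B$ is $(n,cn^{-1/2})$-incompressible.*

Thus the exponent $1/2$ of [13] cannot be increased in an estimate that is uniform over all measures and all absolute norms.

## 5. Proofs

We first show that the inner product is factorable, and construct nodes for every factorable kernel. We then turn to the lower bounds, and finally to the results of Section 4.

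The first lemma is a finite dimensional form of Pisier's extrapolation theorem for lattices [16]. We include a short proof, based on Lozanovskii's factorization [12] and the indicator functions used by Kalton [7].

**Lemma 5.1.** *Let $\|\cdot\|$ be as in Theorem* 3.2, *with $r\ge p'$, and let $0<\kappa<1$. Then $\kappa\,x\cdot y$ is $(p,r,q)$-factorable on $B\times B^*$.*

**Proof.** Let $\Sigma$ be the set of strictly positive probability vectors in $\mathbb R^q$, and $\Lambda(\tau):=\tau\cdot\log\tau$. For a vector $z>0$,

$$\tau\cdot\log z\le\Lambda(\tau)\ \text{ for all }\tau\in\Sigma\quad\Longleftrightarrow\quad\sum_iz_i\le1. \tag{5.1}$$

One direction is Jensen's inequality. For the other, take $\tau$ proportional to $z$.

For any absolute norm, let

$$\Psi(\tau):=\max\{\tau\cdot\log z:\ z>0,\ \|z\|\le1\},$$

and define $\Psi_*$ in the same way from the dual norm. Both are convex on $\Sigma$, and

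$$\Psi+\Psi_*=\Lambda. \tag{5.2}$$

Indeed, (5.1) gives $\Psi+\Psi_*\le\Lambda$. If $z$ attains $\Psi(\tau)$, differentiation along the segment from $z$ to any $w\ge0$ in $B$ gives $(\tau/z)\cdot w\le1$. So $\tau/z\in B^*$, which gives equality.

By $p$-convexity, $z\mapsto\|\,|z|^{1/p}\|^p$ is an absolute norm, and the function associated with it is $p\Psi$. By (5.2) for this norm, $\Lambda-p\Psi$ is convex. Equivalently, $\Psi_*-\Lambda/p'$ is convex. The dual norm is $r'$-convex with constant $1$, so the same argument shows that $\Psi-\Lambda/r$ is convex.

Given $x\in B$, choose $\tilde x>0$ in $B$ with $\tilde x\ge\sqrt\kappa\,|x|$. The concave function $\tau\cdot\log\tilde x-\Lambda(\tau)/r$ lies below the convex function $\Psi-\Lambda/r$ on the relatively open set $\Sigma$. By the separation theorem, an affine function lies between them. Thus, for some vector $u(x)>0$,

$$\tau\cdot\log\tilde x-\Lambda(\tau)/r\le\tau\cdot\log u(x)\le\Psi(\tau)-\Lambda(\tau)/r,\qquad\tau\in\Sigma.$$

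By the first inequality and (5.1), $\sqrt\kappa\,|x|\le u(x)\pi(x)^{1/r}$ for some $\pi(x)>0$ with $\sum_i\pi_i(x)\le1$. (If $r=\infty$, then $\tilde x\le u(x)$, and any $\pi(x)\in\Sigma$ will do.) In the same way, for $y\in B^*$ we find $v(y),\rho(y)>0$ with

$$\sqrt\kappa\,|y|\le v(y)\rho(y)^{1/p'},\qquad \sum_i\rho_i(y)\le1,\qquad \tau\cdot\log v(y)\le\Psi_*(\tau)-\Lambda(\tau)/p'.$$

Let $\delta=1/p-1/r$. By (5.2), $\tau\cdot\log(u(x)v(y))\le\delta\Lambda(\tau)$ for all $x,y,\tau$. If $\delta>0$, put $a=u^{1/\delta}$ and $b=v^{1/\delta}$; then (2.4) follows from (5.1). If $\delta=0$, then $u_iv_i\le1$, and we put $a_i=b_i=1/q$. In both cases,

$$G_i:=\frac{\kappa x_iy_i}{(a_ib_i)^{\delta}\,\pi_i^{1/r}\rho_i^{1/p'}}$$

is bounded by $1$, and is a function of $x$ times a function of $y$. Hence $\gamma_2(G_i)\le1$. □

For $1\le p\le2$ and $r\ge p'$, the numbers

$$t_1:=2/r,\qquad t_2:=2/p'-2/r,\qquad t_3:=2/p-1$$

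are nonnegative and have sum $1$. Let $S:=\{l:t_l>0\}$. The next lemma turns a geometric mean into a sum. It is in the spirit of the splittings that arise from complex interpolation with a Hilbert space (cf. [18]).

**Lemma 5.2.** *Let $A$ be as in* (2.3), *and let $\omega_l>0$ satisfy $\prod_{l\in S}\omega_l^{t_l}=1$. Then $A=c_0\sum_{l\in S}\omega_lA_l$, where $c_0$ depends only on $p$ and $r$, and*

$$A_1=\sum_i\tilde G_i\sqrt{\pi_i\rho_i},\qquad A_2=\sum_i\tilde G_i\sqrt{a_ib_i\rho_i},\qquad A_3=\sum_i\tilde G_i\,a_ib_i,$$

*with $\gamma_2(\tilde G_i)\le1$.*

**Proof.** Fix $i$, and put $\alpha_1=\omega_1\sqrt{\pi_i\rho_i}$, $\alpha_2=\omega_2\sqrt{a_ib_i\rho_i}$, $\alpha_3=\omega_3a_ib_i$. With all sums and products over $S$, the $i$th term of (2.3) is

$$G_i\prod\alpha_l^{t_l}=G_iH\sum\alpha_l,\qquad H:=\frac{\prod\alpha_l^{t_l}}{\sum\alpha_l}.$$

If $S$ has one element, then $H=1$ and we are done. Otherwise, fix $l_0\in S$ and let $u_l=\log(\alpha_l/\alpha_{l_0})$. Then

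$$H=\frac{\exp(\sum t_lu_l)}{\sum e^{u_l}}\le\exp\big(-\min t_l\cdot\max|u_l|\big).$$

Each derivative of $H$ in the variables $u_l$, $l\ne l_0$, is $H$ times a bounded function. So $H$ is a Schwartz function of these variables, and $c_0:=\int|\widehat H|$ is finite. Each $u_l$ is a function of $x$ plus a function of $y$. By (2.2), we may take $\tilde G_i=G_iH/c_0$. □

We use Banaszczyk's theorem in the following form, due to Bansal, Dadush, Garg and Lovett [2].

**Proposition 5.1.** *For vectors $v_1,\dots,v_m$ in the unit ball of a real Hilbert space, there are random signs $\sigma_j$ such that $\mathbb E\exp\langle\sum_j\sigma_jv_j,v\rangle\le\exp(20\|v\|^2)$ for every vector $v$.*

Three known devices appear in the next proof: repeated halving (cf. [11,15,19]), balancing all tensor powers together [8], and appending unit vectors to keep the signs themselves subgaussian [5].

**Proposition 5.2.** *Let $Q\subseteq\mathbb R^q$ be a Borel set, and $W$ be the unit ball of a norm on $\mathbb R^q$. Let $A$ be a continuous $(p,r,d)$-factorable kernel on $Q\times W$, with $d\le3q$, such that each $A(x,\cdot)$ is $1$-Lipschitz in that norm. Let $\chi:[-1,1]\to[-1,1]$ be $1$-Lipschitz. For every probability measure $\mu$ on $Q$ and every $n$, there are $x_1,\dots,x_n\in Q$ for which*

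$$e(f):=\sup_{y\in W}\left|\int f(A(x,y))\,d\mu(x)-\frac1n\sum_{j=1}^nf(A(x_j,y))\right|$$

*satisfies*

$$e(t^k)\le ck\sqrt{\log(2qn)}\,\Delta_n(q;p,r)\quad(k\ge1),\qquad e(\chi)\le c\sqrt{\frac{q\log(2qn)}n}. \tag{5.3}$$

*Here $c$ depends only on $p$ and $r$.*

**Proof.** Let $N$ be even, $z_1,\dots,z_N\in Q$, and $L=\log(2qN)$. We first find signs with $\sum_j\sigma_j=0$ such that for all $k\ge1$ and $y\in W$,

$$\Big|\sum_j\sigma_jA(z_j,y)^k\Big|\le ck\sqrt L\,N\Delta_N,\qquad\Big|\sum_j\sigma_j\chi(A(z_j,y))\Big|\le c\sqrt{qNL}. \tag{5.4}$$

Let $m=\min(N,q)$, and put $D_1=\sqrt m$, $D_2=\sqrt N$, $D_3=\sqrt{mN}$. Since $r\ge p'$, we have $\theta(p,r)=1/2-1/r$, and therefore

$$D:=D_1^{t_1}D_2^{t_2}D_3^{t_3}=m^{1/p+1/r-1/2}N^{1/2-1/r}=N\Delta_N.$$

For $1\le k\le N$, Lemma 5.2 applied to $A^k$ with $\omega_l=D/D_l$ gives

$$A^k=c_0D\sum_{l\in S}A_{k,l}/D_l. \tag{5.5}$$

We denote the factors of $A^k$ by $a_{k,i},b_{k,i},\pi_{k,i},\rho_{k,i}$, $i\le d^k$, and write $\tilde G_{k,i}=\langle g_{k,i}(x),h_{k,i}(y)\rangle$. Then $A_{k,1}=\langle\xi_k(x),\zeta_k(y)\rangle$, where the vectors

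$$\xi_k=\bigoplus_i\sqrt{\pi_{k,i}}\,g_{k,i},\qquad\zeta_k=\bigoplus_i\sqrt{\rho_{k,i}}\,h_{k,i}$$

have norm at most $1$. With $e_j$ the unit vectors of $\mathbb R^N$, let

$$v_j:=e_j\oplus\bigoplus_{k=1}^N\frac{\xi_k(z_j)}k,$$

so that $\|v_j\|\le2$. Apply Proposition 5.1 to the vectors $(v_{2j-1}-v_{2j})/4$. This gives random signs with $\sigma_{2j}=-\sigma_{2j-1}$ such that, for $\ell\ge2$ and every $v$, the $L^\ell$ norm of $\langle\sum_j\sigma_jv_j,v\rangle$ is at most $c\sqrt\ell\,\|v\|$.

Taking $v=k\zeta_k(y)$ in the summand indexed by $k$, we see that $\sum_j\sigma_jA_{k,1}(z_j,y)$ has $L^\ell$ norm at most $ck\sqrt\ell$. Taking $v\in\mathbb R^N$, we obtain

$$\Big(\mathbb E\Big\|\sum_j\sigma_jf_j\Big\|^\ell\Big)^{1/\ell}\le c\sqrt\ell\,\Big(\sum_j\|f_j\|^2\Big)^{1/2}$$

for scalars $f_j$. The triangle inequality in $L^{\ell/2}$ extends this to vectors $f_j$ in a Hilbert space.

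Let $W'$ be a $(1/N)$-net of $W$ with at most $(3N)^q$ points. Consider the following inequalities, for all $k\le N$, $i\le d^k$ and $y\in W'$:

$$\Big|\sum_j\sigma_jA_{k,1}(z_j,y)\Big|\le ck\sqrt{qL}, \tag{5.6}$$

$$\Big|\sum_j\sigma_jA_{k,3}(z_j,y)\Big|+\Big|\sum_j\sigma_j\chi(A(z_j,y))\Big|\le c\sqrt{qNL}, \tag{5.7}$$

$$\Big\|\sum_j\sigma_j\xi_k(z_j)\Big\|\le c\sqrt{NL}, \tag{5.8}$$

$$\Big\|\sum_j\sigma_j\sqrt{a_{k,i}(z_j)}\,g_{k,i}(z_j)\Big\|\le c\sqrt{kL}\,\Big(\sum_ja_{k,i}(z_j)\Big)^{1/2}. \tag{5.9}$$

A random variable exceeds $e$ times its $L^\ell$ norm with probability at most $e^{-\ell}$. Recall that $|A_{k,3}|\le1$ by (2.4). Take $\ell=CqL$ in (5.6) and (5.7), $\ell=CL$ in (5.8), and $\ell=CkL$ in (5.9). For a large absolute constant $C$, the probabilities of failure have sum less than $1$. We fix signs for which all the inequalities hold.

We claim that for $k\le N$, $y\in W'$ and $l=1,2,3$,

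$$\Big|\sum_j\sigma_jA_{k,l}(z_j,y)\Big|\le ck\sqrt L\,D_l.$$

For $l=1$, use (5.6) if $q\le N$, and (5.8) otherwise. For $l=3$, use (5.7) if $q\le N$, and the trivial bound $N$ otherwise. For $l=2$, (5.9), the Cauchy–Schwarz inequality and (2.4) give the bound

$$c\sqrt{kL}\sum_i\Big(\sum_ja_{k,i}(z_j)b_{k,i}(y)\Big)^{1/2}\rho_{k,i}(y)^{1/2}\le c\sqrt{kLN}.$$

By (5.5) and (5.7), we have (5.4) for $k\le N$ and $y\in W'$. Passing from $W'$ to $W$ changes the two sums by at most $k$ and $1$, respectively. For $k>N$, the first estimate is trivial. This proves (5.4).

Next, apply the law of large numbers to the finitely many functions $\chi(A(\cdot,y))$ and $A(\cdot,y)^k$, where $k\le n$ and $y$ lies in a $(1/n)$-net of $W$. For large $J$, this gives $2^Jn$ points of $Q$ whose equal weight rule has $e(\chi)\le3/n$ and $e(t^k)\le3k/n$. The latter bound is trivial for $k>n$.

We now halve this list $J$ times, each time keeping the points with $\sigma_j=1$ in (5.4). A step that starts with $N$ points changes the average of a function $F$ by $N^{-1}\sum_j\sigma_jF(z_j)$. Summing over $N=2n,4n,\dots$ gives the estimate for $e(\chi)$, and

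$$e(t^k)\le\frac{3k}n+ck\sum_{j\ge1}\sqrt{\log(2^{j+1}qn)}\ \Delta_{2^jn}.$$

We always have $\Delta_{2N}\le2^{1/p-1}\Delta_N$, and $\Delta_{2N}\le2^{-1/2}\Delta_N$ if $N\ge q$. So (5.3) follows unless $p=1$ and $n<q$. In that case $\Delta_n=1$, and the estimate for $e(t^k)$ is trivial. □

**Proof of Theorem 3.2.** By Proposition 2.1(a), we may replace $r$ by $\max(r,p')$, which does not change $\Delta_n$. Apply Lemma 5.1 and Proposition 5.2 to $A=\kappa\,x\cdot y$, with $\kappa=1-1/(2n)$. For $k\le n$, we have $\kappa^{-k}\le2$, and (3.1) follows. For $k>n$, we have $k\Delta_n\ge1$, and (3.1) is trivial. □

All our lower bounds use the same comparison of volumes. From now on, $N$ is the power of $2$ with $n\le N<2n$.

**Lemma 5.3.** *Let $z_1,\dots,z_N\in B$, and for $\nu\in\mathbb R^N$ put*

$$F_\nu:=\sum_J\nu_J\big(\Phi(z_J,\cdot)-\Phi(0,\cdot)\big).$$

*Suppose that $U$ is an orthogonal matrix, $D>0$, $0<\gamma\le1$, and*

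$$\frac DN\|U\nu\|_1\le\|F_\nu\|_W^\gamma\qquad\text{whenever }\|\nu\|_1\le1. \tag{5.10}$$

*Then $\Phi$ is $(n,\eta)$-incompressible with $\eta=\frac12\big(D/(50N)\big)^{1/\gamma}$.*

**Proof.** Let $Q=\{0,z_1,\dots,z_N\}$. Each $\nu\in[0,1/N]^N$ defines a probability measure, with mass $\nu_J$ at $z_J$ and the remaining mass at $0$. Suppose that each of the corresponding functions $f_\mu$ lies within $\eta$ of one of $8^n$ given functions. If $\nu$ and $\nu'$ are served by the same function, then (5.10) gives $\|U(\nu-\nu')\|_1\le1/50$. An $\ell^1$ ball of radius $R$ in $\mathbb R^N$ has volume $(2R)^N/N!\le(2eR/N)^N$. Hence

$$N^{-N}\le8^N\left(\frac{2e}{50N}\right)^N,$$

which is false, since $16e<50$. □

We shall also need a factorization of $N$. Fix an integer $k>\lambda$, let $n\le q^\lambda$, and let $m$ be the largest power of $2$ with $km\le q$. For large $q$, we have $m^k\ge2q^\lambda>N$. Taking $m_1=\min(N,m)$, we obtain powers of $2$ (possibly equal to $1$) with

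$$N=m_1\cdots m_k,\qquad m_1+\dots+m_k\le q,\qquad m_1\ge\frac{\min(n,q)}{2k}. \tag{5.11}$$

Let $H_l$ be a symmetric Hadamard matrix of order $m_l$. We index the coordinates of $\mathbb R^N$ by $J=(j_1,\dots,j_k)$, $1\le j_l\le m_l$.

**Proof of Theorem 3.3.** Write $p=p_X$ and $\theta=\theta_X$. Fix $k>\lambda$ with $\phi^{(k)}(0)\ne0$, and choose $m_l$ as in (5.11). Constants in this proof may depend on $k$.

Put $s_1=s_-$. Since $\theta=\max_\pm|1/s_\pm-1/2|$, we may choose $s_2=\dots=s_k\in\{s_-,s_+\}$ with $|1/s_l-1/2|=\theta$. Apply Proposition 2.1(c) $k$ times, each time to the coordinates not yet used, and add further coordinates if necessary. We obtain a $q$-dimensional section with disjoint groups of $m_1,\dots,m_k$ coordinates, such that vectors supported in the $l$th group satisfy

$$\|x\|\le\|x\|_{s_l},\qquad\|y\|_*\le2\|y\|_{s_l'}.$$

In the $l$th group, define

$$\begin{aligned}x_{l,j}&=e_j,& y_{l,i}&=m_l^{-1/s_l'}H_le_i&&\text{if }s_l\le2,\\ x_{l,j}&=m_l^{-1/s_l}H_le_j,& y_{l,i}&=e_i&&\text{if }s_l>2.\end{aligned}$$

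These are unit vectors of $\ell^{s_l}$ and $\ell^{s_l'}$, respectively. For $l\ge2$, the matrix $P_l=(y_{l,i}\cdot x_{l,j})_{i,j}$ is $m_l^\theta$ times an orthogonal matrix. The matrix $P_1$ with columns $m_1^{1/s_1}x_{1,j}$ is $m_1^{1/p}$ times an orthogonal matrix. Thus

$$P_1\otimes\dots\otimes P_k=D_0U,\qquad D_0:=m_1^{1/p-\theta}N^\theta,$$

with $U$ orthogonal.

Let $z_J=k^{-1}\sum_lx_{l,j_l}\in B$, and let $\|\nu\|_1\le1$. For vectors $w_l$ supported in the $l$th group, with $\|w_l\|_{s_l'}\le1$, put

$$T(w_1,\dots,w_k):=\sum_J\nu_J\prod_l(x_{l,j_l}\cdot w_l).$$

Take $w_l=y_{l,i_l}$ for $l\ge2$, and maximize $|T|$ over the vectors $w_1$ with entries $\pm m_1^{-1/s_1'}$. Averaging over $i_2,\dots,i_k$ gives

$$\sup|T|\ge\frac1N\|(P_1\otimes\dots\otimes P_k)\nu\|_1=\frac{D_0}N\|U\nu\|_1. \tag{5.12}$$

We next bound $T$ in terms of $F_\nu$. For $\sigma\in\{\pm1\}^k$, the vector $w^\sigma=(2k)^{-1}\sum_l\sigma_lw_l$ lies in $B^*$. Let $g_\sigma(t)=F_\nu(tw^\sigma)$, $|t|\le1$. Then $g_\sigma^{(k)}(0)=\phi^{(k)}(0)\sum_J\nu_J(z_J\cdot w^\sigma)^k$, and polarization gives

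$$2^{-k}\sum_\sigma\sigma_1\cdots\sigma_k\,g_\sigma^{(k)}(0)=\frac{k!\,\phi^{(k)}(0)}{(2k^2)^k}\,T(w_1,\dots,w_k). \tag{5.13}$$

Choose an integer $K>k$ so large that $\gamma:=1-k/K$ satisfies $1/\gamma\le1+\varepsilon$. Since $|g_\sigma^{(K)}|\le c$, the Taylor polynomial of $g_\sigma$ of degree $K-1$ is bounded on $[-h,h]$ by $\|F_\nu\|_{B^*}+ch^K$. Consequently,

$$|g_\sigma^{(k)}(0)|\le ch^{-k}\big(\|F_\nu\|_{B^*}+h^K\big),\qquad0<h\le1.$$

As $\|F_\nu\|_{B^*}\le c$, we may take $h^K$ proportional to $\|F_\nu\|_{B^*}$ (or let $h\to0$ if $F_\nu=0$). With (5.13), this gives $|T|\le c\|F_\nu\|_{B^*}^\gamma$.

By (5.12), condition (5.10) holds with $D=cD_0$. Finally, $D_0\ge1$, so that (5.11) yields

$$(D_0/N)^{1/\gamma}\ge N^{-\varepsilon}D_0/N\ge cn^{-\varepsilon}\Delta_n(q;p_X,r_X).$$

Lemma 5.3 completes the proof. □

**Proof of Theorem 3.1.** Part (b) follows from Theorem 3.3. For (a), choose $p\le2\le r$ such that $X$ is $p$-convex and $r$-concave, with $1/p$ and $1/r$ within $\varepsilon/6$ of $1/p_X$ and $1/r_X$. Then $\Delta_n(q;p,r)\le n^{\varepsilon/2}\Delta_n(q;p_X,r_X)$.

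By Proposition 2.1(b), there is a constant $M$ such that every section admits a norm satisfying the hypotheses of Theorem 3.2, whose unit ball $B_0$ satisfies

$$B\subseteq B_0,\qquad B^*\subseteq MB_0^*. \tag{5.14}$$

Write $\phi(t)=\sum_k\phi_kt^k$. Since $\sum_kk|\phi_k|M^k<\infty$, we may apply (3.1) term by term, and (a) follows. □

**Proof of Corollary 3.1.** For $0\le a\le1/p_X-\theta_X$, we have $\Delta_n\le q^an^{-(a+1-1/p_X)}$. If $\beta<\beta^*$, take $a=\min(\alpha',1/p_X-\theta_X)$ with $\alpha'<\alpha$ close to $\alpha$, and use Theorem 3.1(a).

Conversely, suppose that the estimate holds. Theorem 3.3 with $n=q$ gives $\beta\le\alpha+1-1/p_X$. With $n=q^\lambda$, $\lambda$ an integer, it gives $\beta\le1-\theta_X+\alpha/\lambda$. Let $\lambda\to\infty$. □

**Proof of Theorem 4.1.** We may assume that $\beta\le2$. Replace each $a_j,b_j,x_j$ by a point of a net of mesh $(2qn)^{-C_1}$ in its range. For a large constant $C_1$, this changes the network by at most $n^{-2}$ on $B^*$. In any section, the number of resulting networks is at most $\exp(cqn\log(2qn))$.

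Take $n=q^\lambda$ and $n_1=q^{\lambda+2}$, with $\lambda$ an integer. For large $q$, this number is at most $8^{n_1}$. Theorem 3.3, applied with $n_1$, gives

$$q^{(\lambda+2)(\theta_X-1-\varepsilon)}\le cq^{\alpha-\lambda\beta}.$$

Let $q\to\infty$, then $\lambda\to\infty$, and then $\varepsilon\to0$. □

**Proof of Theorem 4.2.** If $p_X=1$ or $r_X=\infty$, then $\theta_X=1/2$. Theorem 3.3 gives $\beta\le1/2$, as in the proof of Corollary 3.1.

Otherwise, there is $p\in(1,2]$ such that $X$ is $p$-convex and $p'$-concave. Put $\theta=1/p-1/2<1/2$, and choose $B_0$ and $M$ as in (5.14). By Lemma 5.1, Proposition 5.2 applies to $A=x\cdot y/2$ on $Q\times B_0^*$. It suffices to estimate $e(f)$ for $f(t)=\phi(2Mt)$.

Since $f$ is analytic near $[-1,1]$, its $j$th Chebyshev coefficient is at most $cR^{-2j}$ in modulus, for some $R>1$. Let $P(t)=\sum_k P_kt^k$ be the partial sum of degree $\ell$ of its Chebyshev series. The coefficients of the $j$th Chebyshev polynomial have absolute sum at most $(1+\sqrt2)^j$, and its derivative is bounded by $j^2$ on $[-1,1]$. Hence $\sum_kk|P_k|\le c3^\ell$, and $f-P=cR^{-\ell}\chi$ with $\chi$ as in Proposition 5.2. By (5.3),

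$$e(f)\le c\sqrt{q\log(2qn)}\,\big(3^\ell n^{\theta-1}+R^{-\ell}n^{-1/2}\big).$$

The choice $\ell=\lfloor(1/2-\theta)\log n/\log(3R)\rfloor$ gives the required estimate with $\alpha=1$ and any

$$\beta<\frac12+\left(\frac12-\theta\right)\frac{\log R}{\log(3R)}.\qquad\square$$

**Proof of Theorem 4.3.** For the upper bound, we show that a fixed multiple of $\|x-y\|_s^s$ is $(s',s,2q+1)$-factorable. For real $u,v$, define $g$ by

$$|u-v|^s=|u|^s+|v|^s+g(u,v)\big(|u|^{s-1}|v|+|u||v|^{s-1}\big), \tag{5.15}$$

with $g=0$ if $uv=0$. We claim that $\gamma_2(g)<\infty$. If $s=2$, then $g=-\operatorname{sgn}(uv)$. If $s>2$, then $g(u,v)=g_\pm(\log|v|-\log|u|)$ according to the sign of $uv$, where

$$g_\pm(t)=\frac{|1\mp e^t|^s-1-e^{st}}{e^t+e^{(s-1)t}}.$$

These functions are even and continuously differentiable. Expansion at $t=-\infty$ shows that $g_\pm\pm s$ and its derivative decay exponentially. So both are square integrable, and $g_\pm\pm s$ has an integrable Fourier transform. The claim follows from (2.2), applied on each of the four open quadrants.

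Put $U_i=(|x_i|^s+1/q)/2$ and $V_i=(|y_i|^s+1/q)/2$. With $p=s'$ and $r=s$, the weight in (2.3) is $(ab)^{1-2/s}(\pi\rho)^{1/s}$. For the three choices

$$(a,b,\pi,\rho)=(U_i,1,U_i,V_i),\qquad(1,V_i,U_i,V_i),\qquad(1,1,1,1),$$

it equals $U_i^{1-1/s}V_i^{1/s}$, $U_i^{1/s}V_i^{1-1/s}$, and $1$, respectively. Now sum (5.15) over the coordinates. Since $|x_i|^s\le2U_i$ and $|y_i|^s\le2V_i$, this expresses $\|x-y\|_s^s$ in the form (2.3), with $2q+1$ terms and $\gamma_2(G_i)\le c$. The third choice is used once, for $\|x\|_s^s+\|y\|_s^s$. The sums in (2.4) are at most $3$, so we divide $a,\pi,\rho$ by $3$.

It follows that $A=\kappa\|x-y\|_s^s$ is factorable and $1$-Lipschitz in $y$, for some $\kappa>0$ depending only on $s$. Estimate (4.1) follows from (5.3) and the power series of $\psi(t/\kappa)$.

For the lower bound, fix $k>\lambda$, and choose disjoint groups of $m_1,\dots,m_k$ coordinates as in (5.11). Choose $\xi>0$ with $k\xi^s<1$ and $\psi^{(k)}(k\xi^s)\ne0$. Let $z_J$ have the entry $\xi$ at position $j_l$ of the $l$th group, $1\le l\le k$, and zeros elsewhere.

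Let $0<\zeta<\xi$ and $\zeta_l=\zeta m_l^{-1/s}$. For sign vectors $w_l\in\{\pm1\}^{m_l}$, placed in the respective groups, and $\sigma\in\{\pm1\}^k$, put $y^\sigma=\sum_l\sigma_l\zeta_lw_l$. Then $\|y^\sigma\|_s^s=k\zeta^s$, and

$$\|z_J-y^\sigma\|_s^s=u_0-\sum_l\sigma_l\,w_l(j_l)\,h_l,\qquad h_l:=\frac{(\xi+\zeta_l)^s-(\xi-\zeta_l)^s}2\ge\xi^{s-1}\zeta_l,$$

where $u_0$ does not depend on $J$ or on the signs. By the triangle inequality, we can fix $\zeta$, independently of $n$ and $q$, so that all these values lie in an interval on which $|\psi^{(k)}|\ge c$. The mean value theorem for mixed differences then gives

$$2^{-k}\sum_\sigma\sigma_1\cdots\sigma_k\,F_\nu(y^\sigma)=\vartheta\sum_J\nu_J\prod_lw_l(j_l),\qquad|\vartheta|\ge c\prod_lh_l\ge cN^{-1/s}.$$

Maximize over $w_1$, and average over the rows $w_l$ of $H_l$, $l\ge2$. We obtain

$$\|F_\nu\|_B\ge cN^{-1/s}\,\frac{m_1}N\,\|(I\otimes H_2\otimes\dots\otimes H_k)\nu\|_1.$$

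The matrix here is $(N/m_1)^{1/2}$ times an orthogonal matrix. So (5.10) holds with $\gamma=1$ and $D=cm_1^{1/2}N^{1/2-1/s}$. Lemma 5.3 and (5.11) complete the proof. □

**Proof of Proposition 4.1.** By Hoeffding's inequality and a greedy choice, there are at least $e^{m/8}\ge2N$ binary words of length $m$ with mutual distances at least $m/4$. Replace each letter by $(1,0)$ or $(0,1)$, and divide by $\sqrt m$. This gives nonnegative Euclidean unit vectors $u_1,\dots,u_{2N}\in\mathbb R^{2m}$ with mutual inner products at most $3/4$. The unit vectors

$$v_{ij}=(u_j,u_i)/\sqrt2\in\mathbb R^q,\qquad i\le2N,\ j\le N,$$

then have mutual inner products at most $7/8$.

Let $H$ be a Hadamard matrix of order $N$, and $C$ be the $2N\times N$ matrix whose rows are those of $H$, followed by those of $-H$. Define the absolute norm

$$\|x\|:=\max\Big\{\|x\|_2,\ (1+\varepsilon)\max_{C_{ij}=1}|x|\cdot v_{ij}\Big\}.$$

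Since $7(1+\varepsilon)/8\le1$, we have $\|v_{ij}\|=1+\varepsilon$ if $C_{ij}=1$, and $\|v_{ij}\|=1$ otherwise.

There is $t\in(0,1]$ with $\vartheta:=\phi((1+\varepsilon)t)-\phi(t)\ne0$. Otherwise, continuity at $0$ would make $\phi$ constant on $[0,1]$. Put $z_j=t(u_j,0)/\sqrt2$ and $y_i=t(0,u_i)/\sqrt2$. All these points have norm $t/\sqrt2$, and $|z_j-y_i|=tv_{ij}$. Hence

$$F_\nu(y_i)-F_\nu(y_{N+i})=\vartheta\,(H\nu)_i,\qquad1\le i\le N.$$

Thus (5.10) holds with $\gamma=1$ and $D=|\vartheta|\sqrt N/2$, and Lemma 5.3 applies. □
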